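# The Vapnik-Chervonenkis Dimension of Hausdorff and Fréchet Balls Modulo a Group of Isometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Jerrum bounded the Vapnik-Chervonenkis (V-C) dimension of concept classes with first-order membership tests. One of their examples consists of balls around polygons in the Hausdorff distance, minimized over isometries, so that a concept records shape without position. Their method charges a multiplicative factor for the variables that describe the isometry. We show that such a factor is necessary, and find its order.

Let $G$ be a closed group of isometries of $\mathbb R^D$, $D\ge2$. Let concepts be balls modulo $G$ around polygons with $k$ vertices, and let instances be polygons with $n$ vertices. If $G$ is semialgebraic of dimension $\gamma\ge1$, then the V-C dimension is $\Theta(\gamma Dk\log kn)$, with absolute constants, once $k$ and $n$ exceed a threshold depending on $G$. This is $\Omega(\gamma)$ times its value when position is retained. For $k,n\ge100D^3$ it is $\Theta(D^2k\log kn)$ under translations and $\Theta(D^3k\log kn)$ under rigid motions. If $G$ is not semialgebraic, then the V-C dimension is infinite as soon as $k\ge2D+3$ and $n\ge8D^2$. The same results hold for the discrete Hausdorff distance and for the continuous, weak and discrete Fréchet distances.

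**Keywords:** Concept learning, Vapnik-Chervonenkis dimension, shape matching, Hausdorff distance, quantifier elimination

## 1. Introduction

A learner who is shown images of an object is often meant to disregard where the object lies and how it is turned. This paper asks how that requirement affects the number of examples needed for reliable generalization.

Disregarding position removes degrees of freedom from a concept, so one might expect it to help. The general bounds of Goldberg and Jerrum (1995) move the other way, because the unknown alignment enters the membership test through a quantifier. We show that, for the geometrical classes those authors proposed, the loss is real. The V-C dimension grows in proportion to the dimension of the group of alignments, and it is infinite whenever that group has no first-order description.

Section 1.1 defines the classes, section 1.2 reviews earlier work, and section 1.3 lists the results. The upper bound is in section 2.1, the matching lower bound in section 2.2, and the infinite case in section 2.3. Section 3 treats particular groups.

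### 1.1. Preliminary Definitions

A concept class $\mathcal C$ *shatters* a set of instances if every subset of that set is its intersection with some concept. The supremum of the sizes of finite shattered sets is $\mathrm{VCdim}(\mathcal C)$. Logarithms are to base 2, and $D\ge2$ throughout.

A *figure* of size $n$ is a sequence of $n$ vertices in $\mathbb R^D$, with repetitions allowed. Its *trace* is the union of the edges joining consecutive vertices. It is a *polygon* if its first and last vertices agree. Our upper bounds hold for all figures, and our lower bounds use only polygons, not necessarily simple.

The symbol $\delta$ denotes any one of five distances between figures.

- The *Hausdorff* distance is the least $r$ such that each trace lies within distance $r$ of the other. The *discrete Hausdorff* distance is the same quantity for the vertex sets.
- The *Fréchet* distance is the infimum of the $r$ for which two walkers can traverse the two curves from start to end, without backtracking, while staying within distance $r$. The *weak Fréchet* distance allows backtracking.
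- In the *discrete Fréchet* distance the walkers occupy only vertices, and at each step one or both advance by one vertex.

Repeating the last vertex changes none of these distances, so "size $n$" includes smaller sizes.

Write $\delta_1$ for the discrete Fréchet distance, and $\delta_0(P,Q)$ for the largest distance from a vertex of either figure to the trace of the other. All five distances satisfy

$$\delta_0\le\delta\le\delta_1. \tag{1}$$

For a group $G$ of isometries put

$$\delta_G(P,Q)=\inf_{g\in G}\delta(P,gQ).$$

Replacing $G$ by its closure does not change $\delta_G$, so we always take $G$ closed. It is then a Lie group, and the infimum is attained.

*Definition.* The class $\mathcal C^G_{k,n}$ has as its instances the figures of size $n$. Its concepts are the sets $\{P:\delta_G(P,Q)\le r\}$, where $Q$ has size $k$ and $r>0$.

*Definition.* The group $G$ is *tame* if, for some choice of origin,

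$$G=\{x\mapsto Ax+\tau : A\in K,\ \tau\in V\},$$

where $K$ is a compact group of orthogonal maps and $V$ is a $K$-invariant linear subspace.

Compact matrix groups are real algebraic sets (Chevalley, 1946). Hence a tame group is a semialgebraic subset of the space of affine maps. The converse will follow from our results.

### 1.2. Background

The classes $\mathcal C^G_{k,n}$ for planar polygons and the Hausdorff distance come from Goldberg (1992) and from section 3.2 of Goldberg and Jerrum (1995). The latter distinguish learning "shape" from learning "shape + position", and obtain polynomial upper bounds for both.

The case in which $G$ is trivial has since been studied closely. For all five distances, Driemel, Nusser, Phillips and Psarros (2021) proved the lower bound $\Omega(\max(k,\log n))$ for $D\ge2$, and $\Omega(\max(Dk\log k,\log Dn))$ for $D\ge4$. Brüning, Cheng, Driemel and Huang (2023) proved the upper bound

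$$\mathrm{VCdim}(\mathcal C^{\{\mathrm{id}\}}_{k,n})=O(Dk\log kn). \tag{2}$$

We know of no earlier lower bound for these classes that exceeds (2) for any group.

An existential quantifier is known to be able to multiply the V-C dimension when one is free to design the polynomials beneath it. Le, Nguyen and Nguyen (2026) give such an example, stated for pseudo-dimension. In our setting the predicate is prescribed, and only the figures can be chosen.

Groups enter other work on the V-C dimension in different ways. Ben-David and Lindenbaum (1993) treat transformed copies of a set, so that the transformation is a parameter of the concept. Petersen and Sepliarskaia (2022) construct invariant neural networks of infinite V-C dimension from specially chosen kernels. Bhusal et al. (2026) study metric balls in manifolds, including quotients of model spaces.

Our constructions use two earlier ideas. One is to store many bits in a real parameter and let the instance select one, as in section 2.2 of Goldberg and Jerrum. The other is that Hausdorff constraints can confine a transformation to many separated positions, as in the lower bounds for shape matching of Rucklidge (1996) and of Bringmann and Nusser (2021).

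### 1.3. Summary of Results

Let $G$ be a closed group of isometries of $\mathbb R^D$, of dimension $\gamma$. For each of the five distances we prove the following, with absolute implied constants.

1. If $G$ is tame, then $\mathrm{VCdim}(\mathcal C^G_{k,n})=O((\gamma+1)Dk\log(c_Gkn))$, where $c_G$ depends only on $G$.

2. If $G$ is tame, $\gamma\ge1$ and $k,n\ge50(D+\gamma)$, then $\mathrm{VCdim}(\mathcal C^G_{k,n})=\Omega(\gamma Dk\log((k+n)/\gamma))$.

3. If $G$ is not tame, $k\ge2D+3$ and $n\ge8D^2$, then $\mathrm{VCdim}(\mathcal C^G_{k,n})=\infty$.

The first statement is the argument of Goldberg and Jerrum, carried out with a later elimination theorem. The second and third are our main contribution. They show that this argument gives the right order of growth for every infinite closed group it can describe, and that no argument can give a finite bound for the other infinite closed groups. We prove no matching lower bound for finite groups.

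## 2. Main Results

### 2.1. Upper Bounds

A *cell* of a finite family of real polynomials is a connected component of the set on which they take a given vector of signs. We use two known facts.

THEOREM 2.1 *(Basu, Pollack and Roy, 2006, section 14.1; and 2005, respectively)*

*i. Given $s\ge2$ polynomials of degree at most $d\ge2$ in $(y,\theta)\in\mathbb R^\ell\times\mathbb R^b$, $b\ge1$, there is a family of at most $M=(sd)^{O(b)}$ polynomials in $y$, of degree at most $M$, with the following property. The set of sign vectors that the given polynomials attain as $\theta$ varies is constant on each cell of the family.*

*ii. A family of $m$ polynomials of degree at most $M$ on $\mathbb R^\ell$ has at most $\sum_{j=0}^{\ell}\binom mj4^jM(2M-1)^{\ell-1}$ cells.*

THEOREM 2.2 *If $G$ is semialgebraic of dimension $\gamma$, then*

$$\mathrm{VCdim}(\mathcal C^G_{k,n})=O\big((\gamma+1)Dk\log(c_Gkn)\big),$$

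*where $c_G\ge2$ depends only on $G$ and the implied constant is absolute. For the groups of all translations, all rigid motions and all isometries, one may take $c_G=D$.*

**Proof:** We may assume $k,n\ge2$. Let $e$ be an edge of one figure, parameterized affinely by $[0,1]$, and let $f$ be a vertex or an edge of the other. The set $I(e,f)=\{t:\mathrm{dist}(e(t),f)\le r\}$ is a closed interval or is empty.

The truth of $\delta(P,Q)\le r$ is determined by which of these sets are empty, and by the order of $0$, $1$ and the endpoints of $I(e,f)$ and $I(e,f')$, for all $e,f,f'$. This is immediate for the Hausdorff and the two discrete distances. For the other two it is the free-space criterion of Alt and Godau (1995).

There are $O((kn)^2)$ such conditions. Each belongs to a fixed finite list of first-order statements about $r$ and the inner products of at most six vertices. By the Tarski–Seidenberg theorem, each is a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$.

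Cell decomposition gives a semialgebraic surjection $\theta\mapsto g_\theta$ from $\mathbb R^{\gamma+1}$ onto $G$. Substitute $g_\theta Q$ for $Q$. Each condition becomes a semialgebraic relation among $r$, $\theta$ and six points, taken from a finite list that depends only on $G$. Membership therefore has the form $(\exists\theta\in\mathbb R^b)\,\Psi$, where $b=\gamma+1$ and $\Psi$ involves $s\le c_G(kn)^2$ polynomials of degree $d\le c_G$.

For the three named groups, quantify directly over the translation vector and, where needed, the entries of the orthogonal matrix. This gives $b\le2\gamma$, $s=O((kn)^2+D^2)$ and $d=O(D)$.

A concept has $\ell=Dk+1$ parameters. Suppose that $v\ge\ell$ instances are shattered, and apply theorem 2.1(i) to each. The labels of all $v$ instances are constant on each cell of the resulting family of at most $vM$ polynomials. By part (ii),

$$2^v\le(8evM^2/\ell)^\ell .$$

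Hence $v=O(\ell\log M)=O(\ell b\log sd)$. ∎

### 2.2. Lower Bounds

The plan is to use the aligning isometry as working memory. One part of each figure forces $\Omega(\gamma)$ coordinates of the isometry to behave as the digits of an integer. Another part compares that integer with a multiple, chosen by the instance, of a number stored in the concept. We first reduce the problem to linear constraints on infinitesimal motions, and then design the constraints.

The Lie algebra $\mathfrak g$ of $G$ is a $\gamma$-dimensional space of vector fields $\xi(x)=Ax+\tau$ with $A$ skew-symmetric. Skew-symmetry gives

$$\langle u,\xi(c+tu)\rangle=\langle u,\xi(c)\rangle\qquad(t\in\mathbb R). \tag{3}$$

*Definition.* A *station* is a triple $(c,\nu,\sigma)$ consisting of a point, a unit vector and a sign. It is equipped with two nonempty lists:

- *probes*, which are points $a\in\mathbb R^D$;
- *guards*, which are halfspaces $\{z:\langle u,z\rangle\ge t\}$ with $|u|=1$ and $|u-\nu|\le1/3$.

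If $\sigma=+1$, the concept supplies the probes and the instance supplies the guards. If $\sigma=-1$, the roles are exchanged. A field $\xi$ *satisfies* the station if, for each probe $a$, the point $a+\sigma\xi(c)$ lies in some guard. It does so *in order* if the index of that guard can be taken nondecreasing along the list of probes.

LEMMA 2.1 *Fix $N$ stations at distinct points. Let $X$ be a finite set of choices of the instance's lists, and $Y$ a finite set of choices of the concept's lists. There are polygons $P_x$, $Q_y$ and a radius $r$ such that, for all $x\in X$ and $y\in Y$:*

*i. if some $\xi\in\mathfrak g$ satisfies every station in order, then $\delta_G(P_x,Q_y)<r$;*

*ii. if no $\xi\in\mathfrak g$ satisfies every station, then $\delta_G(P_x,Q_y)>r$.*

*A polygon whose lists have total length $p$ has size $2D+3+4N+2p$.*

**Proof:** Satisfying every station is a finite disjunction of systems of weak linear inequalities in $\xi$. By Farkas' lemma, an infeasible system stays infeasible under small changes to its constant terms. So there is an $\eta>0$ such that every pair $(x,y)$ in case (ii) remains infeasible when each threshold $t$ is lowered to $t-2\eta$.

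*The polygons.* Take a $D$-simplex $\Delta$ with pairwise distinct edge lengths whose interior contains all the stations. Its only symmetry is the identity. Take a generic interior point $o$, and for each station put $c''=c+\beta\nu$, where $\beta>0$ is small and fixed. Since $D\ge2$, we may assume that no station point lies on a segment from $o$ to a vertex of $\Delta$, on any segment $[o,c'']$, or on the segment $[c,c'']$ of another station.

Let $\rho>0$ tend to zero, with everything above fixed, and put

$$\varepsilon=\rho^{3/2},\qquad r=\rho+\eta\varepsilon .$$

The *hub* of a station is $c'=c+\frac32\rho\nu$. The *tip* of a probe $a$ is $c+\varepsilon a$. The tip of a guard $(u,t)$ is $c+(\rho+\varepsilon t)u$.

Each polygon starts at $o$ and makes a return trip to every vertex of $\Delta$. Then, for each station in turn, it visits

$$c'',\ c',\ \mathrm{tip}_1,\ c',\ \mathrm{tip}_2,\ \ldots,\ c',\ c'',\ o,$$

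using the tips of its own list. Its size is as stated, and for small $\rho$ its convex hull is $\Delta$.

*Case (i).* Take $g=\exp(\varepsilon\xi)$. It moves points of $\Delta$ by $O(\varepsilon)$, and it moves points within $O(\rho)$ of $c$ by $\varepsilon\xi(c)+O(\rho\varepsilon)$. We describe a discrete walk on $P_x$ and $gQ_y$. Outside the lists, the two walkers advance together.

Within a station, the probe walker waits at its hub while the guard walker advances to the guard assigned to the next probe. Meanwhile their distance is at most $\frac56\rho+O(\varepsilon)$, because $|\frac32\nu-u|\le\frac12+\frac13$. The guard walker then waits while the probe walker visits its tip and returns. The distance between the two tips is

$$\big|\rho u+\varepsilon(tu-a-\sigma\xi(c))\big|+O(\rho\varepsilon)=\rho+\varepsilon\big(t-\langle u,a+\sigma\xi(c)\rangle\big)+O(\rho^2).$$

This is at most $\rho+O(\rho^2)$, which is less than $r$. After the last probe, the guard walker finishes its list. No backtracking is needed, since the station is satisfied in order. Thus $\delta_1(P_x,gQ_y)<r$, and (1) gives the claim.

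*Case (ii).* Suppose that for arbitrarily small $\rho$ some $g\in G$ has $\delta_0(P_x,gQ_y)\le r$. The convex hulls $\Delta$ and $g\Delta$ are then within Hausdorff distance $r$. By compactness and the asymmetry of $\Delta$, $g$ tends to the identity.

For a vertex $q$ of $\Delta$, fix $D$ linearly independent unit vectors $w$ such that $q$ is the unique maximizer of $\langle w,\cdot\rangle$ on $\Delta$. For $g$ near the identity, $gq$ is the maximizer on $g\Delta$, and so $|\langle w,gq-q\rangle|\le r$. It follows that $g-\mathrm{id}=O(\rho)$.

Since $G$ is closed, $g=\exp\zeta$ for some $\zeta\in\mathfrak g$ with $\zeta=O(\rho)$. Put $\xi=\zeta/\varepsilon$; we do not need this field to remain bounded. For each probe,

$$g^{\sigma}(c+\varepsilon a)=c+\varepsilon\big(a+\sigma\xi(c)\big)+O(\rho^2).$$

This point is within $O(\rho)$ of $c$. It is also within $r$ of the trace of the unmoved polygon that carries the guards.

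Near $c$, that trace consists only of $[c',c'']$ and the segments from $c'$ to the guard tips. Since $\langle u,\nu\rangle\ge17/18$, each of these segments lies in the halfspace $\{z:\langle u,z-c\rangle\ge\rho+\varepsilon t\}$ for one of the guards $(u,t)$. Hence some guard satisfies

$$\varepsilon\langle u,a+\sigma\xi(c)\rangle+O(\rho^2)\ \ge\ \rho+\varepsilon t-r=\varepsilon(t-\eta).$$

As $\rho^2=o(\varepsilon)$, the field $\xi$ satisfies all the stations with thresholds $t-2\eta$. This contradicts the choice of $\eta$, and (1) gives the claim. There are finitely many pairs $(x,y)$, so one small $\rho$ serves for all. ∎

From now on let $G$ be tame, with $\gamma\ge1$. We need a large space of motions that leaves one direction unused at every point. For a subspace $\mathfrak h\subseteq\mathfrak g$, write $\mathfrak h(c)=\{\xi(c):\xi\in\mathfrak h\}$.

LEMMA 2.2 *There is a subspace $\mathfrak h\subseteq\mathfrak g$ of dimension $L\ge\gamma/3$, defined within $\mathfrak g$ by at most $D$ equations of the form $\langle u,\xi(c)\rangle=0$, such that $\mathfrak h(c)\ne\mathbb R^D$ for every $c$.*

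**Proof:** Take the origin and $V$ from the definition of tameness. If $V\ne\mathbb R^D$, let $\mathfrak h=\mathfrak g$. For $c\in V$ we have $\mathfrak g(c)\subseteq V$. For $c\notin V$, the space $\mathfrak g(c)$ is orthogonal to the component of $c$ in $V^\perp$.

If $V=\mathbb R^D$, let $\mathfrak h$ consist of the fields in $\mathfrak g$ whose last coordinate vanishes identically. That coordinate is an affine function of $x_1,\ldots,x_{D-1}$, so $D$ equations suffice, and $L\ge\gamma-D$. Also $\mathfrak h$ contains $D-1$ independent translations. Hence $\gamma\le L+D\le2L+1\le3L$. ∎

We next choose coordinates on $\mathfrak h$. There are distinct points $c_1,\ldots,c_L$ and unit vectors $w_i\in\mathfrak h(c_i)$ for which the functionals

$$f_i(\xi)=\langle w_i,\xi(c_i)\rangle$$

are linearly independent on $\mathfrak h$. Indeed, given a nonzero $\xi\in\mathfrak h$ annihilated by $f_1,\ldots,f_{i-1}$, choose a new point $c_i$ with $\xi(c_i)\ne0$, and take $w_i$ parallel to $\xi(c_i)$.

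Let $\xi_1,\ldots,\xi_L$ be the dual basis of $\mathfrak h$. For a generic point $c_0$ and a generic unit vector $\nu_0$, all the numbers $\lambda_i=\langle\nu_0,\xi_i(c_0)\rangle$ are nonzero. By changing the signs of the $w_i$ we make them positive. On $\mathfrak h$ we then have

$$\Lambda(\xi):=\langle\nu_0,\xi(c_0)\rangle=\sum_{i=1}^L\lambda_if_i(\xi).$$

Fix integers $m\ge2$ and $J\ge1$, and put $\omega_i=m^{i-1}/\lambda_i$. We use three kinds of station.

**Linear stations.** A station $(c,u,+1)$ with the single probe $0$ and a single guard of normal $u$ imposes an arbitrary inequality $\langle u,\xi(c)\rangle\ge t$. By (3), it may be moved along $c+\mathbb Ru$ to avoid the other stations. With at most $2D+2L$ of these we impose

$$\xi\in\mathfrak h,\qquad 0\le f_i(\xi)\le(m-1)\omega_i\quad(1\le i\le L).$$

**Digit stations.** Fix a sign $\sigma$. For each $i$, take a unit vector $\nu_i\perp\mathfrak h(c_i)$ and use the station $(c_i,\nu_i,\sigma)$. Its probes are

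$$a_j=-\sigma\left(j-\tfrac12\right)\omega_iw_i\qquad(1\le j\le m-1).$$

Its two guards are, in this order,

$$\langle4\nu_i+\sigma w_i,z\rangle\ge\omega_i/2,\qquad\langle4\nu_i-\sigma w_i,z\rangle\ge\omega_i/2.$$

Their unit normals are within $1/3$ of $\nu_i$. For $\xi\in\mathfrak h$, the point $a_j+\sigma\xi(c_i)$ lies in the first guard exactly when $f_i(\xi)\ge j\omega_i$. It lies in the second exactly when $f_i(\xi)\le(j-1)\omega_i$.

Given the linear stations, this station is therefore satisfied exactly when $f_i(\xi)/\omega_i\in\{0,\ldots,m-1\}$, and it is then satisfied in order. So the fields satisfying all the stations so far form a finite set $\Xi$, and

$$\Lambda(\Xi)=\{0,1,\ldots,m^L-1\}. \tag{4}$$

**Data stations.** These are the only stations whose lists vary. Let $B=\lfloor L\log m\rfloor$. A concept index $y$ is an array

$$y_{jl}\in\left\{\tfrac12,\tfrac32,\ldots,2^B-\tfrac12\right\}\qquad(1\le j\le J,\ 1\le l\le D-1).$$

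An instance index is a triple $x=(j,l,i)$, with $j,l$ in the same ranges and $1\le i\le B$.

Let $e_1,\ldots,e_{D-1}$ be an orthonormal basis of $\nu_0^\perp$. For a constant $M$ and $1\le h\le J$, define affine functions of $p=\sum_lp_le_l$ by

$$\varphi_h^\pm(p)=M(h^2-2hp_1)\mp2\Big\langle\sum_ly_{hl}e_l,\ p-he_1\Big\rangle .$$

To $x=(j,l,i)$ associate the point $p^x=je_1+2^{-i-1}e_l$ and the number $\mu_x=M(j^2-2jp^x_1)$.

We have $|p^x_1-j|\le1/4$. So $h=j$ minimizes $h^2-2hp_1^x$ over the integers, with a gap of at least $1/2$. Choose $M$ so large that, for all of the finitely many $x$ and $y$,

$$\min_h\varphi_h^\pm(p^x)=\varphi_j^\pm(p^x)=\mu_x\mp2^{-i}y_{jl}. \tag{5}$$

Take two new points $c_+,c_-$ on the line $c_0+\mathbb R\nu_0$, and use the stations $(c_\pm,\pm\nu_0,+1)$. Let $\kappa>0$ be small. The concept supplies the probes

$$a_h^\pm=\pm\varphi_h^\pm(0)\,\nu_0+\kappa^{-1}\nabla\varphi_h^\pm\qquad(1\le h\le J).$$

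They satisfy $\langle\pm\nu_0+\kappa p,a_h^\pm\rangle=\varphi_h^\pm(p)$ for all $p\in\nu_0^\perp$. The instance supplies one guard at each of the two stations, respectively

$$\langle\nu_0+\kappa p^x,z\rangle\ge\mu_x-\tfrac12,\qquad\langle-\nu_0+\kappa p^x,z\rangle\ge\mu_x .$$

For small $\kappa$ their unit normals are within $1/3$ of $\pm\nu_0$. By (3) and (5), the two stations are satisfied exactly when

$$\Lambda(\xi)-\kappa\langle p^x,\xi(c_-)\rangle\ \le\ 2^{-i}y_{jl}\ \le\ \Lambda(\xi)+\tfrac12+\kappa\langle p^x,\xi(c_+)\rangle. \tag{6}$$

The number $2^{-i}y_{jl}$ lies in $(0,m^L)$, and its distance from $\frac12\mathbb Z$ is at least $2^{-B-1}$. Choose $\kappa$ so that both terms involving it are smaller than $2^{-B-1}$ in absolute value, for all $x$ and all $\xi\in\Xi$.

By (4), some $\xi\in\Xi$ now satisfies (6) exactly when the fractional part of $2^{-i}y_{jl}$ is less than $1/2$. This says that the bit of weight $2^{i-1}$ in $\lfloor y_{jl}\rfloor$ is zero. These bits can be prescribed independently, and the order condition is automatic at a station with one guard. Lemma 2.1 therefore gives a shattered set of

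$$J(D-1)\lfloor L\log m\rfloor \tag{7}$$

polygons.

It remains to count vertices. There are at most $2D+3L+2$ stations. The probes of the digit stations contribute at most $2Lm$ vertices to one side, and the probes of the data stations contribute $4J$ to the concept. Apart from these, each polygon has at most $14D+20L+15\le25(D+\gamma)$ vertices.

Suppose that $k,n\ge50(D+\gamma)$. At the digit stations take $\sigma=+1$ if $k\ge n$, and $\sigma=-1$ otherwise, so that the larger figure carries the probes. Set

$$m=\left\lfloor\frac{\max(k,n)}{8\gamma}\right\rfloor\ge6,\qquad J=\left\lfloor\frac k{16}\right\rfloor .$$

Then $2Lm\le\max(k,n)/4$ and $4J\le k/4$, so the polygons have sizes at most $k$ and $n$. Substituting in (7) and using $L\ge\max(1,\gamma/3)$ proves the following.

THEOREM 2.3 *Let $G$ be tame of dimension $\gamma\ge1$, and let $k,n\ge50(D+\gamma)$. Then*

$$\mathrm{VCdim}(\mathcal C^G_{k,n})=\Omega\Big(\gamma Dk\log\frac{k+n}{\gamma}\Big),$$

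*with an absolute implied constant. The bound is attained by balls of a single radius.*

Together with theorem 2.2 this gives:

COROLLARY 2.1 *Let $G$ be tame of dimension $\gamma\ge1$. For all $k,n$ above a threshold depending on $G$, we have $\mathrm{VCdim}(\mathcal C^G_{k,n})=\Theta(\gamma Dk\log kn)$, with absolute implied constants.*

### 2.3. Groups with Infinite V-C Dimension

Goldberg and Jerrum point out that their bounds fail if the membership test may use the floor or sine function. We show that minimizing over any closed group that is not tame introduces an oscillation of this kind.

THEOREM 2.4 *If $G$ is not tame, $k\ge2D+3$ and $n\ge8D^2$, then $\mathrm{VCdim}(\mathcal C^G_{k,n})=\infty$.*

COROLLARY 2.2 *For a closed group $G$ of isometries of $\mathbb R^D$, $D\ge2$, the following are equivalent: (a) $G$ is tame; (b) $G$ is semialgebraic; (c) $\mathrm{VCdim}(\mathcal C^G_{k,n})$ is finite for all $k,n$.*

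We noted in section 1.1 that (a) implies (b). Theorem 2.2 shows that (b) implies (c), and theorem 2.4 shows that (c) implies (a).

The proof of theorem 2.4 begins with a lemma about groups. Write $T_w$ for translation by $w$.

LEMMA 2.3 *If $G$ is not tame, then for some choice of origin it contains a map $h(x)=Ax+v$ with $Av=v$, such that $T_{\alpha v}\notin G$ for some real $\alpha$.*

**Proof:** Let $V$ be the largest linear subspace whose translations all lie in $G$. It is invariant under the linear parts of $G$. Hence $G$ induces a group $G'$ of isometries of $\mathbb R^D/V$. This group is closed, because the terms of a convergent sequence in $G'$ have lifts $g$ with $g(0)\in V^\perp$, and these lifts are bounded.

If $G'$ had a common fixed point, we could place the origin in the corresponding coset. Then $g(0)\in V$ for all $g\in G$, and $G$ would be tame. So $G'$ has no common fixed point.

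We claim that some single element of $G'$ has no fixed point. Otherwise every element lies in a compact subgroup of $G'$. A noncompact connected Lie group contains a closed subgroup isomorphic to $\mathbb R$ (Iwasawa, 1949). So the identity component $G'_0$ is compact, and its fixed points form a nonempty $G'$-invariant affine subspace $F$.

A compact subgroup meets only finitely many components of $G'$. Thus every element of $G'$ has a power in $G'_0$, and acts on $F$ with finite order. By Schur's theorem, a finitely generated real matrix group whose elements all have finite order is finite. So every finitely generated subgroup of $G'$ has a nonempty affine subspace of fixed points in $F$. Such a subspace of least dimension is fixed by all of $G'$. This contradiction proves the claim.

Lift an element without a fixed point to $h\in G$. Like every Euclidean isometry, $h$ has the form $Ax+v$ with $Av=v$ for a suitable origin. Here $v\notin V$, since otherwise the image of the origin in $\mathbb R^D/V$ would be fixed. The maximality of $V$ now supplies $\alpha$. ∎

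**Proof of theorem 2.4:** Take $h,A,v,\alpha$ from the lemma. Conjugating $G$ by a similarity does not change the V-C dimension, so assume $|v|=1$. For an affine map $f$, let $\|f\|$ be the operator norm of its linear part plus $|f(0)|$. Since $G$ is closed, we can fix $0<\eta<1/(8D)$ such that

$$\|g-T_{\alpha v}\|>8D\eta\qquad\text{for all }g\in G. \tag{8}$$

*The parameters.* Let $\mathcal B=\{N\in\mathbb Z:\|A^N-I\|\le\eta/2\}$. Finitely many powers of $A$ approximate all its powers to within $\eta/2$. Hence finitely many translates of $\mathcal B$ cover $\mathbb Z$. So there is a $W\ge1$ such that every interval of length $W$ contains an interval of length $\eta$ centered in $\mathcal B$, and also one centered in $\mathcal B+\alpha$.

Given $m$, put $\lambda_i=(W/\eta)^i$ for $1\le i\le m$. For every $S\subseteq\{1,\ldots,m\}$ there is a $y_S\in[0,\eta]$ such that

$$\mathrm{dist}(\lambda_iy_S,\mathcal B)\le\eta/2\ \ (i\in S),\qquad\mathrm{dist}(\lambda_iy_S,\mathcal B+\alpha)\le\eta/2\ \ (i\notin S).$$

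To find it, choose nested intervals of lengths $\eta,\eta/\lambda_1,\ldots,\eta/\lambda_m$. Before step $i$, multiplication by $\lambda_i$ stretches the current interval to length $W$, so the next choice is possible.

Put $\Gamma=2\lambda_m$. Below, $y$ is one of the $y_S$, $\lambda$ is one of the $\lambda_i$, and $\lambda'=\Gamma-\lambda$. Both $\lambda$ and $\lambda'$ exceed 1.

*The figures.* Let $\rho\to\infty$ with these parameters fixed, and put $R=\rho^3$ and $E=(D+1)R$. Take an orthonormal basis $e_1,\ldots,e_{D-1}$ of $v^\perp$. Define

$$q_a=aRv+o_a\qquad(0\le a\le D+1),$$

where $o_a=e_a$ for $1\le a\le D-1$, and $o_0=o_D=o_{D+1}=0$.

The concept indexed by $y$ has radius $r=\rho+y$ and center

$$Q_y=(q_0,\ldots,q_D,\ (E-\Gamma y)v).$$

The instance $P_\lambda$ follows $q_0,\ldots,q_{D+1}$ and makes the following return trips on the way:

- from every $q_a$ to each of the points $q_a\pm(\rho-\eta)e_b$, for $1\le b\le D-1$;
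- from $q_0$ to the two points $q_0+(\rho-\eta/\lambda)u_\pm$, where $u_\pm=-v/\lambda\pm\sqrt{1-\lambda^{-2}}\,e_1$;
- from $q_{D+1}$ to the two points $q_{D+1}+(\rho-\eta/\lambda')u'_\pm$, where $u'_\pm=v/\lambda'\pm\sqrt{1-\lambda'^{-2}}\,e_1$.

Close both figures by returning through $q_D,\ldots,q_0$. Their sizes are then $2D+3$ and $4D^2+6D+3\le8D^2$.

*Positive examples.* Suppose $|N-\lambda y|\le\eta/2$ with $N\in\mathcal B$. The map $h^N$ sends vertex $a$ of $Q_y$ to $q_a+z_a$, where

$$z_a=Nv+(A^N-I)o_a\quad(a\le D),\qquad z_{D+1}=(N-\Gamma y)v.$$

Let the concept's walker wait there while the other walker makes the return trips from $q_a$. A tip $q_a+(\rho-t)u$ is at distance $\rho-t-\langle u,z_a\rangle+O(1/\rho)$. For the three kinds of tip, $-t-\langle u,z_a\rangle$ is at most

$$-\frac\eta2,\qquad y-\frac{\eta}{2\lambda},\qquad y-\frac{\eta}{2\lambda'},$$

respectively. Hence $\delta_1(P_\lambda,h^NQ_y)<r$ for large $\rho$.

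*Rigidity.* We claim that for large $\rho$, every isometry $g$ with $\delta_0(P_\lambda,gQ_y)\le r$ satisfies

$$\|g-T_{\lambda yv}\|\le7D\eta. \tag{9}$$

Let $f=g^{-1}$, let $U$ be the linear part of $f$, and let $\pi$ be the orthogonal projection onto $v^\perp$. Every vertex of $fP_\lambda$ is within $r$ of the trace of $Q_y$.

The points $f(0)$ and $f(Ev)$ are at distance $E$ from each other, and both are within $r+1$ of the segment $[0,Ev]$. They are therefore within $O(\rho)$ of its opposite ends. It follows that

$$Uv=\pm v+O(\rho/R),\qquad f(q_a)=q_{a'}+O(\rho),$$

where $a'=a$ for the plus sign and $a'=D+1-a$ for the minus sign.

Points of the trace of $Q_y$ within $O(\rho)$ of $q_{a'}$ project to $o_{a'}+O(\rho/R)$. The first kind of tip thus gives

$$\big|\pi f(q_a)-o_{a'}\pm(\rho-\eta)\pi Ue_b\big|\le\rho+\eta+o(1).$$

The vectors $\pi Ue_b$ are orthonormal up to errors $O(\rho^2/R^2)$. So the component of $\pi f(q_a)-o_{a'}$ along each of them has absolute value at most $2\eta+o(1)$. For large $\rho$ we obtain

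$$|\pi f(q_a)-o_{a'}|\le2\sqrt D\,\eta .$$

In particular $|\pi f|\le2\sqrt D\,\eta$ at both ends of $[0,Ev]$, and hence along the whole segment. Since $f(q_a)=f(aRv)+Uo_a$, this gives

$$|\pi Uo_a-o_{a'}|\le4\sqrt D\,\eta<1.$$

Taking $a=D$ excludes the minus sign, for which $o_{a'}=e_1$. Taking $1\le a\le D-1$ then gives $\|U-I\|\le4D\eta$ for large $\rho$. Moreover $g(0)=-U^{-1}f(0)$, with $f(0)=O(\rho)$ and $U^{-1}v=v+O(\rho/R)$. Therefore

$$|\pi g(0)|\le2\sqrt D\,\eta+o(1).$$

It remains to locate $\tau=\langle v,g(0)\rangle=-\langle Uv,f(0)\rangle$. We have $\langle Uu_\pm,v\rangle=-1/\lambda+o(1)$. So for large $\rho$, the functionals $\langle Uu_\pm,\cdot\rangle$ attain their maxima over $Q_y$ at $q_0=0$. The second kind of tip gives

$$\langle Uu_\pm,f(0)\rangle\le y+\eta/\lambda .$$

Averaging over the two signs yields $\tau\le\lambda y+\eta$.

Likewise, the functionals $\langle Uu'_\pm,\cdot\rangle$ attain their maxima at $(E-\Gamma y)v$. Averaging the inequalities from the third kind of tip yields

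$$\lambda'y+\eta\ \ge\ \langle Uv,f(Ev)-(E-\Gamma y)v\rangle=-\tau+E-(E-\Gamma y)\langle Uv,v\rangle\ \ge\ \Gamma y-\tau .$$

Hence $\tau\ge\lambda y-\eta$. Since $4D+2\sqrt D+1<7D$, we have proved (9).

*Negative examples.* Suppose $|\lambda y-N-\alpha|\le\eta/2$ with $N\in\mathcal B$. If some $g\in G$ had $\delta_0(P_\lambda,gQ_y)\le r$, then (9) would give

$$\|h^{-N}g-T_{\alpha v}\|\le7D\eta+\eta\le8D\eta,$$

contrary to (8).

By (1), for one sufficiently large $\rho$ the concept indexed by $y_S$ contains $P_{\lambda_i}$ exactly when $i\in S$. As $m$ was arbitrary, the V-C dimension is infinite. ∎

## 3. Applications

We illustrate the theorems with the usual groups of shape matching and with some of their subgroups.

### 3.1. Translations and Rigid Motions

The translation group has dimension $D$. The groups of rigid motions and of all isometries have dimension $D(D+1)/2$. If $k,n\ge100D^3$, then for these groups the logarithms in theorems 2.2 and 2.3 are both $\Theta(\log kn)$.

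COROLLARY 3.1 *For $D\ge2$, $k,n\ge100D^3$ and each of the five distances, the V-C dimension is*

- *$\Theta(D^2k\log kn)$ modulo translations;*
- *$\Theta(D^3k\log kn)$ modulo rigid motions, and also modulo all isometries.*

For $D=2$ this determines the order, $\Theta(k\log kn)$, for the "shape" classes of Goldberg and Jerrum.

For small error $\epsilon$ and a fixed small failure probability, the optimal PAC sample size is $\Theta(\mathrm{VCdim}/\epsilon)$ (Ehrenfeucht et al., 1989; Hanneke, 2016). Compare corollary 3.1 with (2). In its range of $k$ and $n$, disregarding location multiplies the worst-case sample size by $\Omega(D)$. Disregarding orientation as well multiplies it by $\Omega(D^2)$. These statements concern all learners, whatever their hypotheses and running time.

### 3.2. Restricted Alignments

It may seem safer to allow fewer alignments, for instance only shifts by whole pixels. But the translation lattice $\mathbb Z^2$ is not tame. By theorem 2.4, planar balls modulo $\mathbb Z^2$ have infinite V-C dimension already for $k=7$ and $n=32$, although the dimension modulo all translations is finite.

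Connectedness does not restore finiteness. The one-parameter group of screw motions of fixed nonzero pitch about a line in $\mathbb R^3$ is not tame either.

Even finite groups admit no uniform bound.

COROLLARY 3.2 *Fix $k\ge7$ and $n\ge32$, and let $G_m$ be a group of $m$ rotations of the plane. Then $\mathrm{VCdim}(\mathcal C^{G_m}_{k,n})\to\infty$ as $m\to\infty$.*

**Proof:** By conjugation, place the center of rotation at $(0,m/2\pi)$. For fixed $j$, the rotation through $2\pi j/m$ tends to translation by $(j,0)$. For $|j|\le m/2$, it moves the origin by at least $2|j|/\pi$. Thus for fixed figures $P,Q$ only boundedly many $j$ matter. It follows that $\delta_{G_m}(P,Q)\to\delta_G(P,Q)$, where $G$ is the group of translations by $\mathbb Z\times\{0\}$.

This group is not tame. The proof of theorem 2.4 shatters arbitrarily large finite sets for it, with strict inequalities throughout. Each of these sets remains shattered for all large $m$. ∎

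Hence the quantity $c_G$ in theorem 2.2 cannot be replaced by a function of $D$ and $\gamma$ alone.

## 4. Open Problems

Theorem 2.3 needs both figures to have $\Omega(D+\gamma)$ vertices. What is the order of the V-C dimension for smaller figures? Under rigid motions the answer must change when $k$ is much smaller than $D$, since a shape then has only $O(k^2)$ parameters.

It would also be interesting to find the correct dependence on $G$ for fixed $k$ and $n$. The first case is the rate of growth in corollary 3.2.

Finally, our positive and negative examples lie very close to the boundary of the concept. We do not know how much of the factor $\gamma$ survives if positive examples must be within distance $r$ and negative examples beyond distance $2r$.

## References

Alt, H., & Godau, M. (1995). Computing the Fréchet Distance between Two Polygonal Curves. *International Journal of Computational Geometry & Applications* **5**, pp. 75–91.

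Basu, S., Pollack, R., & Roy, M.-F. (2005). On the Betti Numbers of Sign Conditions. *Proceedings of the American Mathematical Society* **133**, pp. 965–974.

Basu, S., Pollack, R., & Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

Ben-David, S., & Lindenbaum, M. (1993). Localization vs. Identification of Semi-Algebraic Sets. *Proceedings of the 6th Annual ACM Conference on Computational Learning Theory*, pp. 327–336.

Bhusal, G., Do, D., Merkurjev, E., Miller, K., & Wojtowytsch, S. (2026). VC-Dimension of Distance-Ball Classifiers in Geometric Machine Learning. arXiv:2611.13337.

Bringmann, K., & Nusser, A. (2021). Translating Hausdorff Is Hard: Fine-Grained Lower Bounds for Hausdorff Distance under Translation. *Proceedings of the 37th International Symposium on Computational Geometry*.

Brüning, F., Cheng, S.-W., Driemel, A., & Huang, H. (2023). Solving Proximity Problems for Polygonal Shapes via Polynomials. arXiv:2308.05998, revised version.

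Chevalley, C. (1946). *Theory of Lie Groups I*. Princeton University Press.

Driemel, A., Nusser, A., Phillips, J.M., & Psarros, I. (2021). The VC Dimension of Metric Balls under Fréchet and Hausdorff Distances. *Discrete & Computational Geometry* **66**, pp. 1351–1381.

Ehrenfeucht, A., Haussler, D., Kearns, M., & Valiant, L.G. (1989). A General Lower Bound on the Number of Examples Needed for Learning. *Information and Computation* **82**, pp. 247–261.

Goldberg, P.W. (1992). *PAC-Learning Geometrical Figures*. PhD thesis, University of Edinburgh.

Goldberg, P.W., & Jerrum, M.R. (1995). Bounding the Vapnik-Chervonenkis Dimension of Concept Classes Parameterized by Real Numbers. *Machine Learning* **18**, pp. 131–148.

Hanneke, S. (2016). The Optimal Sample Complexity of PAC Learning. *Journal of Machine Learning Research* **17**(38), pp. 1–15.

Iwasawa, K. (1949). On Some Types of Topological Groups. *Annals of Mathematics* **50**, pp. 507–558.

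Le, T.Q., Nguyen, A.T., & Nguyen, V.A. (2026). Provably Data-driven Multiple Hyper-parameter Tuning with Structured Loss Function. arXiv:2602.02406.

Petersen, P.C., & Sepliarskaia, A. (2022). VC Dimensions of Group Convolutional Neural Networks. arXiv:2212.09507.

Rucklidge, W.J. (1996). Lower Bounds for the Complexity of the Graph of the Hausdorff Distance as a Function of Transformation. *Discrete & Computational Geometry* **16**, pp. 135–153.
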